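# Beyond Root-n in High-dimensional Experiments with Unknown Sparse Interference and Arbitrary Bounded Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods for unknown interference usually rely on independent errors, which spatial data seldom have. We study $n$ rounds of experiments on $N$ units. Each unit has a bounded, time-invariant and possibly nonlinear response to its own treatment and to the treatments of a fixed number of unknown neighbors, and no treatment reaches more than $d$ units. The additive errors are bounded and unaffected by treatment, but otherwise arbitrary over space and time. We show that the average treatment effect can be estimated with error $n^{-1+\gamma}$ for any $\gamma>0$, once $N/d$ exceeds a sufficiently large power of $n$. Interference of the same root mean square size can be detected. This is nearly the square of the switchback rate $n^{-1/2}$. When $d\ge1+\log N$, no design, even a sequential one, improves on $1/n$ by more than a logarithmic factor. The procedures establish what is statistically possible and are not computationally efficient.

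**Keywords:** interference detection, average treatment effect, spatially correlated errors, minimax rate.

## 1 Introduction

In spatial experiments, the treatment given to one unit often changes the outcomes of others. An analyst then wants to know whether such interference is present, and what would happen if the whole area were treated. The second quantity is the average treatment effect (ATE). Two things are typically unknown: the interference neighbors of each unit, and the dependence among the errors created by weather, demand and other shared shocks.

Each difficulty has been studied separately. When the neighbors are known, randomization handles arbitrary errors (Aronow & Samii 2017), and minimax theories are available (Kandiros et al. 2026, Karwa & Airoldi 2026). When they are unknown, Yu et al. (2022) and Cortez et al. (2022) estimate the ATE from baseline information or from changes in the population mean during a rollout. Unobserved common shocks contaminate such comparisons. Randomization tests of interference are valid under arbitrary errors (Aronow 2012, Athey, Eckles & Imbens 2018), but uniform power requires further structure (Gao et al. 2026).

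The closest work is Zhang, Yang & Yao (2024), who use repeated experiments in a linear model with sparse interference. They test for interference, locate the neighbors and estimate the ATE after detection. Their guarantees require independent errors and effects of order at least $\sqrt{\log N/n}$, and they leave spatially correlated errors as an open direction. Wang et al. (2026) study policy learning in a similar model, also with independent errors.

With both difficulties present, the standard remedy is a switchback, which randomizes the whole area as one unit (Bojinov et al. 2023). Its worst-case error is of order $n^{-1/2}$, however many units are observed. This paper asks whether sparsity alone allows a faster rate. To our knowledge, none was previously known. We work with bounded outcomes, time-invariant responses, a fixed number of neighbors, and treatments that each reach at most $d$ units.

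There are three contributions. Firstly, we construct a global test that detects interference of root mean square size $n^{-1+1/(2k)}$ when $N/d\ge n^{2k-1}$, for any even $k$. Secondly, we estimate the ATE with error $n^{-1+\gamma}$ when $N/d$ is a large enough power of $n$. A polynomial gain over the switchback remains whenever $N$ and $N/d$ grow polynomially in $n$. Both procedures use designs drawn in advance. Lastly, we prove a lower bound for all sequential designs. It shows that the minimax rate of both problems is $n^{-1+o(1)}$ when $1+\log N\le d\le\sqrt N$, $\log N/\log n\to\infty$ and $\log N=n^{o(1)}$.

Section 2 sets up the model and Section 3 describes the procedures. Section 4 states the guarantees, and Section 5 discusses their limits. Lemmas and proofs are given in Sections S1 and S2.

## 2 Sparse Treatment Effect Model with Arbitrary Errors

### 2.1 Potential outcomes and assumptions

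In round $t=1,\dots,n$, the experimenter assigns $M_t\in\{-1,1\}^N$ and observes
$$Y_{tj}=f_j(M_t)+\varepsilon_{tj},\qquad j=1,\dots,N.\tag{1}$$

**Assumption 1** *(Arbitrary bounded errors) The array $(\varepsilon_{tj})$ is fixed before the experiment. Moreover, $|\varepsilon_{tj}|\le1/2$ and $|f_j|\le1/2$.*

**Assumption 2** *(Sparse interference) Each $f_j$ depends only on the treatments in $\{j\}\cup\mathcal N_j$, where $\mathcal N_j$ is unknown and $|\mathcal N_j|\le s$ for a known $s\ge1$. Each unit belongs to at most $d$ of the sets $\{j\}\cup\mathcal N_j$.*

Assumption 1 imposes no independence, stationarity or zero mean. Random errors that are independent of the experimenter's randomization are covered by conditioning, and covariate effects can be absorbed into $\varepsilon_{tj}$. Model (1) does exclude carryover and effects that change over time. The first part of Assumption 2 is the sparsity condition of Zhang, Yang & Yao (2024), without their linear and low-rank structure. The second part limits the influence of a single unit. We write $N_*=N/d$.

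### 2.2 Causal estimands

For $x\in\mathbb R^N$, let $\langle x\rangle=N^{-1}\sum_jx_j$. Products and functions of such vectors are taken coordinatewise.

Expand $f_j(z)=\sum_S\hat f_j(S)z^S$, where $z^S=\prod_{l\in S}z_l$. Let $\theta_{j1},\dots,\theta_{jq}$ list the nonzero coefficients with $|S|$ odd, padded with zeros. We take $q=2^s$ in general, and $q=s+1$ if the $f_j$ are known to be linear. Define
$$\tau_j=\sum_{a=1}^q\theta_{ja},\qquad p_{k,j}=\sum_{a=1}^q\theta_{ja}^k .$$
The two estimands are
$$\mathrm{ATE}=\frac1N\sum_j\{f_j(\mathbf 1)-f_j(-\mathbf 1)\}=2\langle\tau\rangle,\qquad 
\mathcal I^2=\frac1N\sum_j\sum_{S\not\subseteq\{j\}}\hat f_j(S)^2 .$$
There is no interference exactly when $\mathcal I=0$. In a linear model, $N\mathcal I^2$ is the sum of squares of all interference coefficients.

## 3 Testing and Estimation Procedures

### 3.1 Parity blocks

A *parity block* of order $k\ge2$ and length $m$ occupies $km$ rounds, indexed by $(i,t)$ with $i\le k$ and $t\le m$. Draw $\chi_1,\dots,\chi_{k-1}$ independently and uniformly from $\{-1,1\}^N$, and set $\chi_k=\chi_1\cdots\chi_{k-1}$. Draw independent uniform signs $u_{it}$. In round $(i,t)$, assign $u_{it}\chi_i$ and record the outcome vector $Y_{it}$.

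For each of the $D=m^k$ indices $\mathbf t=(t_1,\dots,t_k)$, put
$$Y_{\mathbf t}=\prod_{i=1}^kY_{it_i}\in[-1,1]^N,\qquad U_{\mathbf t}=\prod_{i=1}^ku_{it_i}.$$
Let $\mathcal B\subset\mathbb R^D$ be the convex hull of the arrays $(\beta_{1t_1}\cdots\beta_{kt_k})_{\mathbf t}$ with all $\beta_{it}\in\{-1,1\}$. It is symmetric, and it also contains these arrays when $\beta_{it}\in[-1,1]$.

The parity constraint comes from linearity testing (Blum et al. 1993, Bellare et al. 1996). Here it removes, in expectation, every cross term between effects and errors. For fixed weights $v$, the array $(\langle vY_{\mathbf t}\rangle)_{\mathbf t}$ is then close to $G_0+\langle vp_k\rangle U$. The nuisance $G_0$ lies in a multiple of $\mathcal B$ and does not depend on $U$.

Given an array $\hat G$, a radius $\rho$, a tolerance $\Delta$ and a level $\delta\in(0,1)$, we estimate the coefficient of $U$ by
$$\Lambda(\hat G;\rho,\Delta,\delta)=\operatorname*{arg\,min}_{x\in\mathbb R}\ \operatorname{dist}\big(\hat G+\eta Z-xU,\ \rho\mathcal B\big),\qquad \eta=\frac{\Delta\sqrt D}{\sqrt{8\log(4/\delta)}}.\tag{2}$$
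The distance is Euclidean, $Z\sim\mathcal N(0,I_D)$ is simulated, and we take the smallest minimizer. The added noise prevents the fitted nuisance from absorbing a small multiple of $U$.

### 3.2 Global test

To test $H_0:\mathcal I=0$ at level $\alpha$, fix an even $k$ and let $m=\lfloor n/k\rfloor$. Following Aronow (2012), we hold the treatments of some focal units fixed. Independently for each unit, draw a focal indicator $\xi_j\sim\mathrm{Bernoulli}(1/2)$ and a uniform sign $\zeta_j$. Run one parity block of order $k$, except that each focal unit receives $\zeta_j$ throughout. Set $\hat G_{\mathbf t}=\langle\xi Y_{\mathbf t}\rangle$ and
$$\Delta=\max\left\{(12/\alpha)^{10}\sqrt{km}\,m^{-k},\ 4\sqrt{2(s+1)/(\alpha N_*)}\right\}.$$
The test rejects when $\Lambda(\hat G;1,\Delta,\alpha/2)>\Delta$.

### 3.3 Estimation of the ATE

Parity blocks measure high powers of the coefficients, whereas the ATE involves their first power. We connect the two by residual balancing, in the spirit of Athey, Imbens & Wager (2018).

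A switchback round assigns $u_t\mathbf 1$ for a uniform sign $u_t$. It yields $Y_t=a_t+u_t\tau$ for a fixed vector $a_t$. For any weights $h$,
$$u_t\langle(1-h)Y_t\rangle+\langle h\tau\rangle=\langle\tau\rangle+u_t\langle(1-h)a_t\rangle.\tag{3}$$
We seek weights that make the last term small, and for which parity blocks can estimate the left side.

Fix $\gamma\in(0,1]$, and let $b$ be the smallest even integer with $b\ge56/\gamma$. Put
$$K_r=b^{\,q+1-r}\quad(1\le r\le q+1),\qquad m=\Big\lfloor\frac n{9q^2q!\,K_1}\Big\rfloor,\qquad\kappa=m^{-1+\gamma},\qquad H=5K_1\log m .$$
If $m<5K_1\log n$, the estimator is defined to be zero. Otherwise we proceed as follows.

For $0\le r\le q$, call an integer tuple $\mathbf k=(k_1,\dots,k_r)$ *admissible* if $k_i\ge K_i$ for all $i$ and $\sum_ik_i\le K_1+\dots+K_{q+1}$. This forces $k_r\le2K_r$. Define
$$F_{\mathbf k,j}=\kappa^{-(K_1+\dots+K_r)}\sum_{a_1,\dots,a_r\ \text{distinct}}\ \prod_{i=1}^r\theta_{ja_i}^{k_i},\qquad F_{\emptyset,j}=1.$$
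With $\mathbf K_r=(K_1,\dots,K_r)$ and $e_i$ the $i$th coordinate vector, let
$$\Omega=\sum_{r=0}^qF_{\mathbf K_r},\qquad\Psi=\sum_{r=1}^q\sum_{i=1}^rF_{\mathbf K_r+e_i}.\tag{4}$$
The ratio $\Psi_j/\Omega_j$ is within $(q+1)\kappa$ of $\tau_j$ (Lemma S3). We use weights $h=w\Omega$ with $w$ known, so that $\langle h\tau\rangle\approx\langle w\Psi\rangle$. The individual weights $h_j$ remain unknown, and only averages involving them are estimated.

These averages are obtained recursively. Write $\mathbf k^-=(k_1,\dots,k_{r-1})$. Separating the terms with a repeated index gives
$$F_{\mathbf k}=\kappa^{-K_r}\Big\{F_{\mathbf k^-}\,p_{k_r}-\sum_{i<r}F_{\mathbf k^-+k_re_i}\Big\},\tag{5}$$
and all tuples on the right are admissible. Let $\delta_r=m^{-4K_{r+1}}$ and $\hat F_\emptyset(w)=\langle w\rangle$. For $r\ge1$, run a parity block of order $k_r$ and length $m$, form $\hat G_{\mathbf t}=\hat F_{\mathbf k^-}(wY_{\mathbf t})$, and set
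$$\hat F_{\mathbf k}(w)=\kappa^{-K_r}\Big\{\Lambda\big(\hat G;\,m,\,\kappa^{K_r}\delta_r/2,\,\delta_r/2\big)-\sum_{i<r}\hat F_{\mathbf k^-+k_re_i}(w)\Big\}.\tag{6}$$
Each of the $r$ lower-order estimators has its own independent blocks and simulated noise. The same blocks serve every $w$. Summing as in (4) gives estimators $\hat\Omega(w)$ and $\hat\Psi(w)$ of $\langle w\Omega\rangle$ and $\langle w\Psi\rangle$.

**Algorithm 1** Balancing with unobserved weights

1. Run the parity blocks needed for $\hat\Omega$ and $\hat\Psi$.
2. Run $m$ switchback rounds, with signs $u_t$ and outcomes $Y_t$. Draw independent $\upsilon_t\sim\mathrm{Unif}[0,1]$.
3. Initialize $w_1=m^{-2K_1}\mathbf 1$. For $t=1,\dots,m$, compute
$$\hat R_t=\langle Y_t\rangle-\hat\Omega(w_tY_t),\qquad\tilde R_t=\lfloor m\hat R_t+\upsilon_t\rfloor/m,$$
$$w_{t+1}=\min\big\{1,\ w_t\exp\big(\tilde R_tY_t/(2H)\big)\big\}.\tag{7}$$
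4. Output $\widehat{\mathrm{ATE}}=\frac2m\sum_{t=1}^m\{u_t\hat R_t+\hat\Psi(w_t)\}$, truncated to $[-1,1]$.

Update (7) is a capped exponentiated gradient step (Kivinen & Warmuth 1997). The random rounding, a device used by Saks & Zhou (1999), allows the blocks to be reused at every step.

There are at most $2q^2$ nonempty tuples in (4). Each needs at most $2q!$ blocks of at most $2K_1m$ rounds. Hence the algorithm uses at most $n$ rounds, and all assignments can be drawn in advance.

## 4 Theoretical Analysis

### 4.1 Size and power

**Theorem 1** *Suppose that Assumptions 1 and 2 hold. Let $k\ge2$ be even, $n\ge2k$ and $\alpha\in(0,1)$. The test of Section 3.2 has size at most $\alpha$. Its power is at least $1-\alpha$ whenever*
$$\mathcal I\ge C\left\{n^{-1+1/(2k)}+N_*^{-1/(2k)}\right\},$$
*where $C$ depends only on $s$, $k$ and $\alpha$.*

For example, $k=2$ gives the rate $n^{-3/4}$ when $N_*\ge n^3$, and $k=4$ gives $n^{-7/8}$ when $N_*\ge n^7$. The first exponent has a counterpart in random-projection tests of high-dimensional means (Lopes et al. 2011). The test targets widespread weak interference, so it complements maximum-type tests, which target a few strong links.

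### 4.2 Estimation error bound

**Theorem 2** *Suppose that Assumptions 1 and 2 hold, $n\ge3$, $\gamma\in(0,1]$, and $N_*\ge n^{A}$ with $A=17(58/\gamma)^q$. Then*
$$\big\{\mathbb E(\widehat{\mathrm{ATE}}-\mathrm{ATE})^2\big\}^{1/2}\le C\gamma^{-2q}\,n^{-1+\gamma}\log n,$$
*where $C$ depends only on $q$. In particular, the choice $\gamma=1/\log n$ gives an error of order $(\log n)^{2q+1}/n$ when $\log N_*\ge17\cdot58^q(\log n)^{q+1}$.*

Theorem 2 requires no minimum signal strength and places no upper limit on $N$. Its lower limit on $N_*$ is severe. The next result removes that limit by first detecting the large coefficients and then applying Algorithm 1 to the remainder.

**Corollary 1** *Suppose that Assumptions 1 and 2 hold and $n\ge3$. There are a design drawn in advance and an estimator of the ATE whose root mean squared error is at most*
$$C\sqrt{\log(nN)/n}\ \min(n,N_*)^{-c},$$
*where $C,c>0$ depend only on $q$.*

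### 4.3 Minimax lower bound

A design is *sequential* if $M_t$ may depend on earlier outcomes and on the experimenter's random numbers.

**Theorem 3** *There are absolute constants $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, $s\ge1$, $d\ge1+\log N$ and $\epsilon=c/\{n\log^{3/2}(nN)\}$. For every sequential design:*

*(a) every estimator satisfies $\mathbb P(|\widehat{\mathrm{ATE}}-\mathrm{ATE}|\ge\epsilon)\ge1/3$ for some linear model obeying Assumptions 1 and 2;*

*(b) every test of size at most $\alpha$ has power at most $\alpha+0.1$ for some such model with $\mathcal I\ge\epsilon$.*

Applying Theorems 1 and 2 with arbitrarily large fixed $k$ and $1/\gamma$, and comparing with Theorem 3, determines the optimal exponent.

**Corollary 2** *Fix $s\ge1$ and $\alpha\in(0,0.4)$. Let $n\to\infty$ with $\log N/\log n\to\infty$, $\log N=n^{o(1)}$ and $1+\log N\le d\le\sqrt N$. Under Assumptions 1 and 2, and over all sequential designs, the minimax root mean squared error for the ATE is $n^{-1+o(1)}$. The smallest value of $\mathcal I$ that is uniformly detectable with size $\alpha$ and power $1-\alpha$ is also $n^{-1+o(1)}$.*

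Some restriction on $d$ is necessary. Suppose that $f_j(z)=\theta z_1$ for all $j$, and that all units share one independent error per round with a smooth symmetric density. The data then reduce to $n$ observations from a regular location family, and the rate is $n^{-1/2}$.

## 5 Discussion

With many units, sparsity nearly squares the accuracy of a repeated experiment, even if the neighbors are never identified and the errors follow no stochastic model. Ignorance of the neighbors still has a cost. With known neighbors and fixed $s$, the Horvitz–Thompson estimator has error of order $(nN_*)^{-1/2}$, while Theorem 3 shows that with unknown neighbors the error stops near $1/n$.

Two limitations remain. The exponent $A$ is very large, and we do not determine the exact rate when $N$ is a fixed power of $n$. Also, (2) involves a polytope with exponentially many vertices, and we do not know whether the same rates are attainable in polynomial time.

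## S1 Key Lemmas

**Lemma S1** *Under Assumptions 1 and 2, consider a parity block and a fixed $v\in\mathbb R^N$. Let $G_{\mathbf t}=\langle vY_{\mathbf t}\rangle$. There is a nonrandom $G_0\in\langle|v|\rangle\mathcal B$ such that*
$$\mathbb E(G\mid u)=G_0+\langle vp_k\rangle U,\qquad\operatorname{Var}(G_{\mathbf t}\mid u)\le(s+1)\|v\|_\infty^2/N_*.$$

**Lemma S2** *Fix $G_0\in\rho\mathcal B$ and $\lambda\in\mathbb R$, and suppose that $\Delta\ge(6/\delta)^{10}\rho\sqrt{km}\,m^{-k}$. With probability at least $1-\delta$ over $(u,Z)$, every $\hat G$ with $\|\hat G-G_0-\lambda U\|_2\le\Delta\sqrt D/4$ satisfies $|\Lambda(\hat G;\rho,\Delta,\delta)-\lambda|\le\Delta$.*

The remaining lemmas assume the conditions of Theorem 2 and $m\ge5K_1\log n$. In particular, $20\le H\le m$, $2K_1\le m$ and $16q\le m$.

**Lemma S3** *Coordinatewise, $1\le\Omega\le m^{2K_1}$ and $|\Omega\tau-\Psi|\le(q+1)\kappa\Omega$. Moreover, $|F_{\mathbf k}|\le\Omega$ for every admissible $\mathbf k$.*

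**Lemma S4** *Let $\mathcal W=\{w\in[-1,1]^N:\langle|w|\Omega\rangle\le m\}$. For every fixed $w\in\mathcal W$ and every admissible $\mathbf k$ of length $r$,*
$$\mathbb P\big(|\hat F_{\mathbf k}(w)-\langle wF_{\mathbf k}\rangle|>\delta_r\big)\le\delta_r.$$

**Lemma S5** *Let $Y_1,\dots,Y_m\in[-1,1]^N$ and $w_1=m^{-2K_1}\mathbf 1$. Put $R_t=\langle(1-w_t\Omega)Y_t\rangle$, and run (7) with any numbers $\tilde R_t$ satisfying $|\tilde R_t-R_t|\le1/m$. Then $\langle w_t\Omega\rangle\le H$ for all $t\le m$, and $\sum_{t\le m}R_t^2\le2H^2$.*

## S2 Theoretical Proofs

### S2.1 Proof of Lemma S1

Given $u$, the outcome of unit $j$ in round $(i,t)$ is a function of $\chi_i$. Its coefficient at $S$ is $u_{it}^{|S|}\hat f_j(S)$, plus the error of that round if $S=\emptyset$. The expectation $\mathbb E\prod_i\chi_i^{S_i}$ equals one if $S_1=\dots=S_k$, and zero otherwise. Hence $\mathbb E(Y_{\mathbf t,j}\mid u)$ is the sum over $S$ of the products of these $k$ coefficients.

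The odd sets contribute $U_{\mathbf t}p_{k,j}$. The contribution of the even sets does not depend on $u$, so it equals $\mathbb EY_{\mathbf t,j}$. The array $(Y_{\mathbf t,j})_{\mathbf t}$ always lies in $\mathcal B$, and so does its mean. Averaging with weights $v_j$ proves the first claim.

The vectors $(\chi_{1l},\dots,\chi_{kl})$ are independent across $l$. Given $u$, each $Y_{\mathbf t,j}$ is therefore correlated with at most $(s+1)d$ of the variables $Y_{\mathbf t,j'}$. Each covariance is at most one in absolute value, which proves the variance bound. ■

### S2.2 Proof of Lemma S2

Let $\Pi$ be the projection onto $\rho\mathcal B$, and put $V(z)=\Pi(G_0+\eta z)-G_0$. Write $\ell^2=8\log(4/\delta)$, so that $\eta=\Delta\sqrt D/\ell$.

We start with the usual width bound for constrained least squares (see Chatterjee 2014). The projection inequality gives $\|V(Z)\|_2^2\le\eta Z^\top V(Z)$. The set $\mathcal B$ has at most $2^{km}$ vertices, each of norm $\sqrt D$. The Gaussian maximal inequality therefore gives
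$$\mathbb E\|V(Z)\|_2^2\le\eta\rho\sqrt{2kmD}\le\Delta D\rho\sqrt{km}.$$
Since $\mathbb EUU^\top=I_D$ and $U$ is independent of $Z$, the same bound holds for $\mathbb E\{U^\top V(Z)\}^2$.

Let $Z_\pm=Z\pm\Delta U/\eta$. Given $U$, this is a Gaussian shift of length $\ell$, whose likelihood ratio has second moment $e^{\ell^2}$. By the Cauchy–Schwarz inequality,
$$\mathbb E|U^\top V(Z_\pm)|\le(4/\delta)^4\big(\Delta D\rho\sqrt{km}\big)^{1/2}.$$
Markov's inequality and the condition on $\Delta$ give
$$\mathbb P\{|U^\top V(Z_\pm)|\ge\Delta D/4\}\le4(4/\delta)^4(\delta/6)^5\le\delta/4.$$
Also $\mathbb P(|\eta U^\top Z|>\Delta D/2)\le2e^{-\ell^2/8}=\delta/2$. We work outside these three events.

The function $\varphi(x)=\frac12\operatorname{dist}^2(\hat G+\eta Z-xU,\rho\mathcal B)$ is convex, with derivative $-U^\top(I-\Pi)(\hat G+\eta Z-xU)$. The map $I-\Pi$ is 1-Lipschitz, so
$$-\varphi'(\lambda\mp\Delta)=\pm\Delta D+\eta U^\top Z-U^\top V(Z_\pm)+E_\pm,\qquad|E_\pm|\le\Delta D/4.$$
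Thus $\varphi'(\lambda-\Delta)<0<\varphi'(\lambda+\Delta)$, and every minimizer lies within $\Delta$ of $\lambda$. ■

### S2.3 Proof of Lemma S3

Fix a unit and omit its index. For a tuple $\mathbf a=(a_1,\dots,a_r)$ of distinct indices, let $\omega_{\mathbf a}=\prod_i(\theta_{a_i}/\kappa)^{K_i}$, with $\omega_\emptyset=1$. These numbers are nonnegative because $K_1,\dots,K_q$ are even. We have
$$\Omega=\sum_{\mathbf a}\omega_{\mathbf a},\qquad\Omega\tau-\Psi=\sum_{\mathbf a}\omega_{\mathbf a}\sum_{a\notin\mathbf a}\theta_a .$$
If $\mathbf a$ has length $r<q$ and $a\notin\mathbf a$, then $|\theta_a|\le\kappa\{1+(\theta_a/\kappa)^{K_{r+1}}\}$. Hence $\omega_{\mathbf a}|\theta_a|\le\kappa(\omega_{\mathbf a}+\omega_{(\mathbf a,a)})$. Summing gives $|\Omega\tau-\Psi|\le(q+1)\kappa\Omega$.

Since $|\theta_a|\le1$, we have $|F_{\mathbf k}|\le F_{\mathbf K_r}\le\Omega$. Since $\kappa\ge1/m$ and $b\ge56$, we also have $1\le\Omega\le(q+1)q^qm^{K_1+\dots+K_q}\le m^{2K_1}$. ■

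### S2.4 Proof of Lemma S4

We use induction on $r$. For $r=0$ the estimator is exact. Let $r\ge1$, and put $k=k_r$, $v=wF_{\mathbf k^-}$ and $\Delta=\kappa^{K_r}\delta_r/2$. Lemma S3 gives $\langle|v|\rangle\le m$ and $\|v\|_\infty\le m^{2K_1}$.

Conditionally on the new block, each $wY_{\mathbf t}$ is a fixed member of $\mathcal W$, and $\hat F_{\mathbf k^-}$ uses independent blocks. By induction,
$$\mathbb P\big(|\hat G_{\mathbf t}-\langle vY_{\mathbf t}\rangle|>\delta_{r-1}\big)\le\delta_{r-1}.$$
By Lemma S1, Chebyshev's inequality and $N_*\ge m^{17K_1}$, there is a fixed $G_0\in m\mathcal B$ with
$$\mathbb P\big(|\langle vY_{\mathbf t}\rangle-G_{0,\mathbf t}-\langle vp_k\rangle U_{\mathbf t}|>\delta_{r-1}\big)\le(s+1)m^{12K_1}/N_*\le\delta_{r-1}.$$
There are at most $m^{2K_r}$ indices $\mathbf t$. Outside an event of probability $2m^{2K_r}\delta_{r-1}$, every entry of $\hat G-G_0-\langle vp_k\rangle U$ is therefore at most $2\delta_{r-1}$ in absolute value.

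We check the two conditions of Lemma S2 with $\rho=m$ and $\delta=\delta_r/2$. First, $\Delta\ge m^{-2K_r}/2\ge8q\delta_{r-1}$, so the perturbation is small enough. Second, since $K_r\le k\le m$, the required lower bound on $\Delta$ follows from
$$m^{\gamma K_r}\ge2\cdot12^{10}\,m^{2+44K_{r+1}}.$$
This holds because $\gamma K_r\ge56K_{r+1}$ and $m\ge13$.

Hence the term $\Lambda$ in (6) is within $\Delta$ of $\langle wF_{\mathbf k^-}p_k\rangle$, outside a further event of probability $\delta_r/2$. Apply the induction hypothesis to the other $r-1$ terms and use (5). The total error is at most $\kappa^{-K_r}(\Delta+q\delta_{r-1})\le\delta_r$. The total failure probability is at most $\delta_r/2+(2m^{2K_r}+q)m^{-4K_r}\le\delta_r$. ■

### S2.5 Proof of Lemma S5

Let $\phi(x)=x-1-\log x\ge0$, $h_t=w_t\Omega$ and $\Phi_t=\langle\phi(h_t)\rangle$. Since $m^{-2K_1}\le h_1\le1$, we have $\Phi_1\le2H/5$.

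Suppose that $\Phi_t\le\Phi_1+1$. The inequality $x\le2\{\phi(x)+1\}$ gives $\langle h_t\rangle\le4H/5+4\le H$. Consequently $|\tilde R_t|\le H+2\le2H$.

The cap in (7) can only decrease the potential, because it lowers a coordinate of $h$ to $\Omega_j\ge1$ and $\phi$ is increasing on $[1,\infty)$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$\Phi_{t+1}-\Phi_t\le-\frac{\tilde R_tR_t}{2H}+\frac{\tilde R_t^2}{4H}=\frac{(\tilde R_t-R_t)^2-R_t^2}{4H}.$$
Each increment is at most $m^{-2}$, so $\Phi_t\le\Phi_1+1$ holds throughout by induction. Summing the display gives $\sum_tR_t^2\le4H\Phi_1+1\le2H^2$. ■

### S2.6 Proof of Theorem 1

Under $H_0$, the focal outcomes are fixed given $(\xi,\zeta)$. Thus $\hat G$ is a fixed element of $\mathcal B$, and Lemma S2 with $G_0=\hat G$ and $\lambda=0$ bounds the size by $\alpha/2$.

For the power, let $g_j$ be $f_j$ with the focal treatments fixed at $\zeta$. Apply Lemma S1 given $(\xi,\zeta)$ and then average. This yields $\mathbb E(\hat G\mid u)=G_0+\lambda U$, with $G_0\in\mathcal B$ nonrandom and
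$$\lambda=\frac1N\sum_j\mathbb E\Big\{\xi_j\sum_{|T|\text{ odd}}\hat g_j(T)^k\Big\}.$$
For $S\not\subseteq\{j\}$, the probability that $j$ is focal and $S$ contains an odd number of nonfocal units is $1/4$. For $S\subseteq\{j\}$ it is zero. Orthogonality in $\zeta$ therefore gives
$$\mathbb E\Big\{\xi_j\sum_{|T|\text{ odd}}\hat g_j(T)^2\Big\}=\frac14\sum_{S\not\subseteq\{j\}}\hat f_j(S)^2.$$
The sum over $T$ has at most $2^s$ nonzero terms. By Jensen's inequality, $\lambda\ge2^{s(1-k/2)}(\mathcal I/2)^k$, which exceeds $2\Delta$ when $C$ is large enough.

The variance argument of Lemma S1 applies to the independent unit-level variables $(\xi_l,\zeta_l,\chi_{1l},\dots,\chi_{kl})$. It gives $\mathbb E\|\hat G-G_0-\lambda U\|_2^2\le(s+1)D/N_*$. By Markov's inequality, the perturbation condition of Lemma S2 fails with probability at most $\alpha/2$. Hence $\Lambda\ge\lambda-\Delta>\Delta$ with probability at least $1-\alpha$. ■

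### S2.7 Proof of Theorem 2

Note that $K_1\le(58/\gamma)^q$ and $|\mathrm{ATE}|\le1$. If $m<5K_1\log n$, then $n$ is at most a multiple of $K_1^2\log n$ depending only on $q$, and the claimed bound exceeds one for large $C$. We may thus use Lemmas S3–S5.

Consider the ideal version of Algorithm 1 in which $\hat\Omega(w)$ and $\hat\Psi(w)$ are replaced by $\langle w\Omega\rangle$ and $\langle w\Psi\rangle$. Let $w_t$, $h_t=w_t\Omega$ and $R_t$ refer to this version. By (3), its error before truncation is
$$\frac2m\sum_tu_t\langle(1-h_t)a_t\rangle+\frac2m\sum_t\langle w_t(\Psi-\Omega\tau)\rangle.$$
The second term is at most $2(q+1)\kappa H$ in absolute value, by Lemmas S3 and S5.

The first term is a sum of martingale differences, since $h_t$ is determined before $u_t$. Moreover,
$$\mathbb E(R_t^2\mid h_t)=\langle(1-h_t)a_t\rangle^2+\langle(1-h_t)\tau\rangle^2.$$
By Lemma S5, the second moment of the first term is at most $8H^2/m^2$.

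It remains to compare the two versions. The ideal vectors $w_t$ and $w_tY_t$ belong to $\mathcal W$, and they are independent of all parity blocks and their simulated noise. Apply Lemma S4, noting that $\delta_r\le m^{-4}$. Outside an event of probability $2q^2m^{-3}$, all $t\le m$ satisfy
$$|\hat\Omega(w_tY_t)-\langle h_tY_t\rangle|\le qm^{-4},\qquad|\hat\Psi(w_t)-\langle w_t\Psi\rangle|\le q^2m^{-4}.$$
Since $\upsilon_t$ is independent of $R_t$, the probability that some $mR_t+\upsilon_t$ lies within $qm^{-3}$ of an integer is at most $2qm^{-2}$.

Outside both events, induction on $t$ shows that the two versions have the same rounded residuals and the same weights. Their outputs then differ by at most $4q^2m^{-4}$. The exceptional events have total probability at most $4q^2m^{-2}$, and on them the truncated estimator has error at most two.

The root mean squared error is therefore at most an absolute constant times $qHm^{-1+\gamma}$. Substituting $H\le5K_1\log n$ and $n/(18q^2q!K_1)\le m\le n$ completes the proof. ■

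### S2.8 Proof of Corollary 1

Take $\gamma=1/4$ in Theorem 2, and let $n'=\lfloor\min(n/4,N_*^{1/A})\rfloor$. If $n'<3$, then $\min(n,N_*)$ is bounded and the switchback estimator suffices. Assume that $n'\ge3$.

Use $\lfloor n/2\rfloor$ rounds with independent uniform treatments. For each $j$ and each odd set $S$ with $|S|\le s+1$, the average of $Y_{tj}M_t^S$ is unbiased for $\hat f_j(S)$. By Hoeffding's inequality, all these averages have error at most $\lambda_n=C\sqrt{\log(nN)/n}$ with probability at least $1-n^{-2}$.

Let $\tilde f_j$ be the polynomial that keeps the averages exceeding $\lambda_n$ in absolute value. On the above event, no zero coefficient is kept. Hence
$$g_j(z)=\{f_j(z)-f_j(-z)\}/2-\tilde f_j(z)$$
satisfies Assumption 2, has at most $q$ nonzero coefficients, and obeys $|g_j|\le2q\lambda_n$.

With the remaining rounds, we simulate $n'$ rounds of model (1) for $g$. To simulate an assignment $z$, run $\lfloor n/(4n')\rfloor$ pairs of rounds with assignments $(vz,-vz)$, using a fresh uniform sign $v$ for each pair. Average $v(Y-Y')/2$ over the pairs, and subtract $\tilde f(z)$. The result is $g(z)$ plus an error that does not depend on $z$. By Hoeffding's inequality, all these errors are at most $C\sqrt{n'\log(nN)/n}$ with probability at least $1-n^{-2}$.

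Condition on the first stage and on the signs $v$. After rescaling, Theorem 2 estimates the ATE of $g$ with error at most $C\sqrt{\log(nN)/n}\,(n')^{-1/4}\log n'$. Add the known ATE of $\tilde f$ and truncate to $[-1,1]$. The exceptional events contribute $O(1/n)$, and the claim follows with $c=1/(5A)$. ■

### S2.9 Proof of Theorem 3

The idea is to give half of the units a random error distribution that hides the effects on the other half. We condition on the experimenter's random numbers, so that $M_t$ is a function of earlier outcomes. The total variation bounds below are uniform in these numbers.

Put $\delta=10^{-4}$, $\beta=8\log(nN/\delta)$ and $\theta=2\epsilon$. For a small enough absolute constant $c$,
$$\theta\le\frac1{16},\qquad e^{n\beta\theta}\le\frac32,\qquad \nu:=e^{n^2\beta^2\theta^2/\delta}-1\le\frac1{8\log(N/\delta^2)}.$$

*Step 1: error distributions.* Let $p$ be the density proportional to $e^{-\beta|y|}$ on $[-1/4,1/4]$, and let $\bar p(y)=\{p(y-\theta)+p(y+\theta)\}/2$. Define
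$$\psi(y)=\frac{p(y-\theta)-p(y+\theta)}{2\bar p(y)}\quad\text{for }|y|\le\frac14-\theta,$$
and $\psi(y)=0$ otherwise. Then $\psi$ is odd and $|\psi|\le\beta\theta$. The densities $\bar p(1\pm\psi)$ and $p(\cdot\mp\theta)$ agree on $|y|\le1/4-\theta$. Their total variation distance is thus at most $e^{-\beta/8}=\delta/(nN)$.

Let $\bar p_n$ be the product density on $\mathbb R^n$. For a vector $x$ indexed by the nonempty subsets of $\{1,\dots,n\}$, put
$$g_x(y)=\sum_S(n/\delta)^{|S|/2}x_S\prod_{t\in S}\psi(y_t),\qquad\pi_x=\frac{\bar p_n(1+g_x)_+}{c(x)}.$$
Since $\int g_x\bar p_n=0$, the normalizing constant is $c(x)=1+\int(1+g_x)_-\,\bar p_n\ge1$.

Let $Z$ be a standard Gaussian vector with this index set. Each $g_Z(y)$ is centered Gaussian with variance at most $\nu$, so $\mathbb E(|g_Z(y)|-1/2)_+\le e^{-1/(8\nu)}\le\delta^2/N$. By Markov's inequality, the set
$$\mathcal G=\Big\{x:\int(|g_x|-1/2)_+\,\bar p_n\le\delta/N\Big\}$$
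has $\mathbb P(Z\in\mathcal G)\ge1-\delta$.

*Step 2: priors.* Draw $Z$, and declare each unit active with probability $1/2$. An inactive unit has $f_j=0$ and an error path drawn from $\pi_Z$. Under the null prior, an active unit has $f_j=0$ and errors drawn from $\bar p_n$. Under the prior indexed by $\omega=\pm1$, an active unit picks $l(j)$ uniformly from all units, has $f_j(z)=\omega\theta z_{l(j)}$, and has independent errors with density $p$. Units are independent given $Z$.

Assumption 1 always holds. Denote the three marginal laws of the outcomes by $P_0$, $P_1$ and $P_{-1}$.

*Step 3: comparison.* Fix $\omega=\pm1$, and define $h=h(M)$ by
$$h_S=\big(\omega\sqrt{\delta/n}\big)^{|S|}\,\frac1N\sum_l\prod_{t\in S}M_{tl}.$$
Then $\|h\|_2^2\le e^\delta-1\le2\delta$. For every $y$,
$$1+g_h(y)=\frac1N\sum_l\prod_t\{1+\omega M_{tl}\psi(y_t)\},\qquad|g_h(y)|\le\frac12.$$
For $a\in\{-1,0,1\}$, let
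$$Q_a(Y)=\mathbb E_Z\prod_{j=1}^N\Big\{\tfrac12\bar p_n(1+ag_h)+\tfrac12\pi_Z\Big\}(Y_{\cdot j}),$$
where $Y_{\cdot j}$ is the outcome path of unit $j$. Each $Q_a$ is nonnegative and integrates to one. To see this, integrate the rounds from last to first, using that $M_t$ depends only on earlier rounds and $\int\psi\bar p=0$. We have $Q_0=P_0$. Coupling the observations round by round gives $\mathrm{TV}(Q_1,P_\omega)\le\delta$.

Now fix $Y$, and hence $h$. Each factor of $Q_a$ is at least $\bar p_n(1+g_{Z+ah}/2)_+/c(Z)$. If $Z+ah\in\mathcal G$, then $|g_h|\le1/2$ implies $c(Z)\le1+\delta/N$. A Gaussian change of variables gives
$$Q_a(Y)\ge(1-\delta)\,\mathbb E_Z\big\{e^{ah^\top Z-a^2\|h\|_2^2/2}\,W(Z,Y)\big\},$$
where
$$W(Z,Y)=\mathbf 1\{Z\in\mathcal G\}\prod_j\big\{\bar p_n(1+g_Z/2)_+\big\}(Y_{\cdot j}).$$
By the Cauchy–Schwarz inequality, both $Q_0$ and $\sqrt{Q_1Q_{-1}}$ are at least $(1-\delta)^2\,\mathbb E_ZW$. Since $\int\bar p_n(1+g_Z/2)_+\ge1$, this common lower bound has integral at least $1-3\delta$. It follows that
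$$\int\big|Q_1-\sqrt{Q_1Q_{-1}}\big|\le\big\|\sqrt{Q_1}-\sqrt{Q_{-1}}\big\|_2\le\sqrt{6\delta}.$$
Therefore $\mathrm{TV}(P_0,P_\omega)\le4\delta+\sqrt{6\delta}<0.03$.

*Step 4: conclusion.* The probability that some unit is picked more than $\log N$ times is at most $N/\lceil\log N\rceil!$, which tends to zero. Thus, for $N\ge N_0$, with prior probability at least $0.97$, Assumption 2 holds and at least $N/4$ units are active with $l(j)\ne j$. On this event, $\omega\,\mathrm{ATE}\ge\epsilon$ and $\mathcal I\ge\epsilon$.

Any estimator satisfies $P_1(\widehat{\mathrm{ATE}}\le0)+P_{-1}(\widehat{\mathrm{ATE}}\ge0)\ge0.94$. Hence its error is at least $\epsilon$ with probability at least $0.44$ for some model satisfying both assumptions. This proves (a).

A test of size at most $\alpha$ rejects under $P_1$ with probability at most $\alpha+0.03$. Its power at some such model with $\mathcal I\ge\epsilon$ is thus at most $(\alpha+0.03)/0.97\le\alpha+0.1$. This proves (b). ■
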